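# Field-Size Independence Can Cost a Polynomial Factor in Linear Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest scalar linear index code over $\mathbb F_q$ for a side-information graph $G$ has length $\mathrm{minrank}_q(G)$. A field extension of degree $d$ can shorten the code by a factor of at most $d$. The known examples based on MDS codes gain a factor that is logarithmic in the number $K$ of messages. We show that the gain can be polynomial. For every prime $p$ and every small $\varepsilon>0$, we construct undirected side-information graphs that have a code of length $K^{\varepsilon}$ over a large field of characteristic $p$. For the same graphs, every scalar linear code over every finite field $\mathbb F_q$ has length more than $K^{1/2-\varepsilon}/\log_2 q$. Hence every construction of scalar linear codes that works over the binary field loses a factor $K^{1/2-o(1)}$ on some instances. Even a rough approximation to the best length can require a field of size exponential in a power of $K$.

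## I. Introduction

In an index coding problem [1], a transmitter holds $K$ messages and broadcasts coded symbols to receivers that already know some of them. In a groupcast problem the demands are arbitrary. In a single unicast problem there are $K$ receivers, and the $k$th receiver wants the $k$th message. The side-information graph $G$ has an edge $(k,l)$ if receiver $k$ knows message $l$. A matrix *fits* $G$ if its diagonal entries are $1$ and its off-diagonal entries vanish outside the edges. The least rank of such a matrix over $\mathbb F_q$ is denoted $\mathrm{minrank}_q(G)$. It equals the optimal length of a scalar linear index code over $\mathbb F_q$ [2], [5].

The partial clique codes of Birk and Kol [1] and the partition multicast codes of Tehrani *et al.* [3] use MDS codes, so their field size grows with the problem. Vaddi and Rajan [4] gave a construction that works over every field, together with instances on which it beats partition multicast. This raises a basic question. How much must *any* construction lose if it has to work over a small field?

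Lubetzky and Stav [5] showed that minranks over fields of different characteristics can differ by a factor $K^{1-o(1)}$. Their short codes exist over prime fields, so this gap is caused by the characteristic and not by the size. Within one characteristic they proved [5, Claim 2.6] that, for every prime $p$,
$$\mathrm{minrank}_{p^d}(G)\le \mathrm{minrank}_p(G)\le d\cdot\mathrm{minrank}_{p^d}(G).\tag{1}$$
El Rouayheb *et al.* [6] reduced matroid representation to index coding, which shows that the exact optimum can depend on the field. Ebrahimi and Jafari Siavoshani [7] bounded the effect of a change of field in terms of the code length and the two field sizes. To our knowledge, the largest earlier ratio between a field and its extension is logarithmic in $K$, as in the following example of Alon *et al.* [8].

*Example 1.* Let $K=2^k-1$. For each ordered pair of messages, let one receiver want the first and know all messages outside the pair. Two transmissions suffice over $\mathbb F_{2^k}$, whereas a binary code needs $k$.

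Throughout, $[n]=\{1,\dots,n\}$, and $\operatorname{avg}$ denotes a uniform average. For subspaces $X\subseteq V$ and $Y\subseteq V^*$, we write $\operatorname{rk}(X,Y)$ for the rank of the pairing on $X\times Y$. A *rectangle* is a product of two sets.

### A. Contributions

- We construct undirected graphs on $K$ vertices with $\mathrm{minrank}_{p^d}(G)\le K^\varepsilon$ for some $d\le K^{1/2}$, and with $\mathrm{minrank}_q(G)\log_2q>K^{1/2-\varepsilon}$ for all $q$ (Theorem 1). These are also groupcast problems.
- It follows that the factor $d$ in (1) cannot be replaced by $d^c$ for any $c<1$. Also, the binary length is not bounded by any polynomial in $\log K$ and the best length over fields of characteristic two.
- As a tool, we prove a dimension bound for almost commuting eigenspace decompositions (Lemma 4). The error it allows is inverse polynomial in the *sum* of the numbers of eigenspaces, with an exponent independent of the number of decompositions.

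Several ideas are borrowed. Taking a graph product and then a random induced subgraph is due to Berman and Schnitger [9]; see also [10]. Blasiak *et al.* [11] used products to amplify gaps in index coding. The dimension count in Lemma 1 is related to the product inequality in [5, Claim 2.5]. Almost solutions of matrix equations in the rank metric were studied in [12], [13], and Slofstra [14] proved dimension bounds of a similar kind in the Hilbert–Schmidt norm. Our proof of Lemma 4 uses Harder–Narasimhan filtrations [15].

Section II proves two properties of families of subspaces. Section III gives the construction and the short code. Section IV proves the lower bound, and Section V concludes. Lemma 4 is proved in the Appendix.

## II. Properties of Families of Subspaces

In this section $V$ is an $n$-dimensional space over a finite field $\mathbb F$.

Let $\Pi$ be a set of $Q^2$ points with equivalence relations $\sim_o$, $o\in\mathcal O$, where $|\mathcal O|=D$. Suppose that each relation has $Q$ classes, and that two distinct points are equivalent under at most one relation. Put $\Sigma=\mathcal O\cup\{*\}$. For $\alpha,\beta\in\Pi$, let $o(\alpha,\beta)$ be $*$ if $\alpha=\beta$, let it be $o$ if $\alpha\ne\beta$ and $\alpha\sim_o\beta$, and leave it undefined otherwise.

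Let $T>e\ge0$ be integers. For $\alpha,\beta\in\Pi^T$, the word $o(\alpha,\beta)\in\Sigma^T$ is defined coordinatewise, provided that all its coordinates are defined. A function on $\Sigma^T$ has *degree at most $e$* if it is a sum of functions that each depend on at most $e$ coordinates.

**Definition 1.** Let $X_\alpha\subseteq V$, $\alpha\in\Pi^T$, be subspaces. For $\mathbf o\in\Sigma^T$, let $X(\beta,\mathbf o)$ be the sum of the $X_\alpha$ with $o(\alpha,\beta)=\mathbf o$. A *section at $\beta$* is a function $\xi:\Sigma^T\to V$ of degree at most $e$ with $\xi(\mathbf o)\in X(\beta,\mathbf o)$ for all $\mathbf o$. Let $X'_\beta\subseteq X_\beta$ be the subspace of the values $\xi(*^T)$ of sections at $\beta$.

**Lemma 1.** $\operatorname{avg}_\beta\dim(X_\beta/X'_\beta)\le 2^T(D/Q)^{e+1}n$.

*Proof.* Let $\mathcal P$ be the space of scalar functions of degree at most $e$. The functions $1$ and $\delta_o$ ($o\in\mathcal O$) form a basis of $\mathbb F^\Sigma$. Its dual basis under the standard inner product consists of $\delta_*$ and the $\delta_o-\delta_*$. Hence $\mathcal P^\perp$ is spanned by tensor products with at least $e+1$ factors of the form $\delta_o-\delta_*$.

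Fix $\beta$, and let $f\in V^*$ vanish on $X'_\beta$. The sections form the intersection of $\mathcal P\otimes V$ and $\bigoplus_{\mathbf o}X(\beta,\mathbf o)$. The functional $\xi\mapsto f(\xi(*^T))$ annihilates this intersection, so it lies in the sum of the two annihilators. Thus there is $\varphi\in\mathcal P^\perp\otimes V^*$ such that $\varphi(*^T)=f$ on $X_\beta$, and $\varphi(\mathbf o)=0$ on $X(\beta,\mathbf o)$ for all $\mathbf o\neq *^T$. Define
$$\tilde\varphi(\alpha)=(-1)^{|\{i:\alpha_i\ne\beta_i\}|}\,\varphi(o(\alpha,\beta)),$$
with value $0$ when the word is undefined. Then $\tilde\varphi(\beta)=f$ on $X_\beta$, and $\tilde\varphi(\alpha)=0$ on $X_\alpha$ for $\alpha\ne\beta$.

The map $\varphi\mapsto\tilde\varphi$ acts on each coordinate separately. In coordinate $i$ it sends $\delta_o-\delta_*$ to minus the indicator of the $\sim_o$-class of $\beta_i$. Therefore $\tilde\varphi\in\mathcal T\otimes V^*$, where $\mathcal T\subseteq\mathbb F^{\Pi^T}$ is spanned by the products in which at least $e+1$ factors are class indicators. This space does not depend on $\beta$, and
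$$\dim\mathcal T\le 2^T(DQ)^{e+1}Q^{2(T-e-1)}.$$
We have shown that the image of the restriction map $\mathcal T\otimes V^*\to\bigoplus_\alpha X_\alpha^*$ contains $\bigoplus_\beta(X_\beta/X'_\beta)^*$. Compare dimensions and divide by $Q^{2T}$. ∎

**Lemma 2.** Let $0<\delta<1$, and let $U$ be a random subspace of $V$ with $\mathbb E\dim U<(1-\delta)n$. There is a proper subspace $Z$ such that independent copies $U_1,\dots,U_k$ of $U$ satisfy
$$\Pr[U_1\cap\dots\cap U_k\not\subseteq Z]\le n(1-\delta)^k.$$

*Proof.* Let $Z$ maximize $\mathbb E\dim(Z\cap U)-(1-\delta)\dim Z$. This quantity is zero at $0$ and negative at $V$, so $Z\ne V$. For every $Y\supseteq Z$, maximality gives
$$\mathbb E[\dim(Y\cap U)-\dim(Z\cap U)]\le(1-\delta)\dim(Y/Z).$$
Put $Y_0=V$ and $Y_i=Z+(Y_{i-1}\cap U_i)$. The inequality yields $\mathbb E\dim(Y_k/Z)\le n(1-\delta)^k$. Since $Y_k\supseteq U_1\cap\dots\cap U_k$, Markov's inequality finishes the proof. ∎

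## III. Construction of Index Coding Problems That Need Large Fields

The construction is built from pairs consisting of a *label*, which is a list of roots of unity, and a *position*. The positions force every short code to respect certain linear equations among the label entries. These equations give an approximate action of a large field on the code space. Galois symmetry then forces that space to be large.

### A. The side-information graph

Fix a prime $p$ and $0<\varepsilon<1/4$. Put $e=\lceil13/\varepsilon\rceil$ and $g=\lceil5e/\varepsilon\rceil$. Let $T$ be the least integer with $T\ge(p+1)e$ and $p\nmid T$. Put
$$\kappa=1000gT/\varepsilon,\qquad \nu=K^{1/\kappa}.$$
We assume that $K$ is sufficiently large. Implied constants depend only on $p$ and $\varepsilon$.

**Construction I**

*Step 1 (the field).* Choose primes $\ell_1,\ell_2,\dots$ in $(\nu,2\nu]$ one at a time. Let $d$ be the least common multiple of the orders of $p$ modulo the primes chosen so far. Each new prime is required to multiply $d$ by at least $\nu^{1/4}$. Stop as soon as $d>K^{1/2}/(2\nu)$.

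Such a prime always exists. The primes modulo which $p$ has order at most $\nu^{1/3}$ divide $\prod_{k\le\nu^{1/3}}(p^k-1)$, so there are $O(\nu^{2/3})$ of them. Since $d$ has $\nu^{o(1)}$ divisors, at most $\nu^{11/12+o(1)}$ primes $\ell\le2\nu$ have $\gcd(\ell-1,d)>\nu^{1/12}$. The interval contains $\Omega(\nu/\log\nu)$ primes, and any remaining one will do.

Let $m$ be the number of chosen primes and let $M=\sum_a\ell_a$. Then
$$K^{1/2}/(2\nu)<d\le K^{1/2},\qquad 2\le m\le2\kappa,\qquad \nu\le M\le4\kappa\nu.$$
Let $\mathbb L=\mathbb F_{p^d}$. Let $\Theta_a=\langle\theta_a\rangle$ be its group of $\ell_a$th roots of unity. These groups generate $\mathbb L$ as a field.

Split $[m]$ into $g$ parts of size at most $\lceil m/g\rceil$, and let $\Gamma_i$ be the product of the $\Theta_a$ in the $i$th part. Put $\Gamma=\Gamma_1\times\dots\times\Gamma_g\subseteq\mathbb L^\times$ and $\Lambda=\bigcup_{a<b}\Theta_a\Theta_b$.

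*Step 2 (labels and sites).* Let $s=M^{17}$. A *label* is an array $u=(u_{i,t})_{i\in[g],\,t\in\mathbb Z_s}$ with $u_{i,t}\in\Gamma_i$. The set of *sites* is $J=\mathbb Z_s^g\times\Lambda$. The value of $u$ at the site $j=(\mathbf t,\lambda)$ is
$$u(j)=\lambda\prod_{i=1}^g u_{i,t_i}.$$
Write $j\sim j'$ if the tuples $\mathbf t,\mathbf t'$ differ in at most one coordinate. A site with $\lambda=1$ is a *centre*. A *line* is a set $\{\mathbf t\}\times\lambda\Theta_a$ contained in $J$. The values of any label sum to zero on any line. Fix an ordering of each line, and fix a site $j_0$.

Put $n_0=K^{1/2-\varepsilon}$. Since $|J|\le M^{17g+2}$, we have
$$|J|\,n_0<d/3^m.\tag{2}$$

*Step 3 (symbols and equations).* Let $\mathcal O$ consist of a symbol $0$ and all pairs $(S,k)$, where $k\in J$ and $S$ is a singleton in $J$ or a nonempty initial segment of a line. Write $(j,k)$ for $(\{j\},k)$. Then $D=|\mathcal O|\le1+(m+1)|J|^2\le M^{40g}$.

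Put $\Sigma=\mathcal O\cup\{*\}$. For a pair of labels $(u,v)$, define
$$\mathrm{val}(0)=0,\qquad \mathrm{val}(S,k)=\frac{\sum_{j\in S}u(j)}{v(k)},\qquad \mathrm{val}(*)=\mathrm{val}(j_0,j_0).$$
We use the following formal equations $o_1+o_2=o_3$.

- (E1) $o+0=o$, for $o\in\Sigma$.
- (E2) $(S,k)+(j,k)=(S\cup\{j\},k)$, for consecutive nonempty initial segments $S$ and $S\cup\{j\}$ of a line. Also $(L,k)+0=0$, for every line $L$.
- (E3) $*+0=(j_0,j_0)$.
- (E4) $(j,k)+0=(j',k')$, for $j\sim j'$ and $k\sim k'$.

An equation is *valid* for $(u,v)$ if the values of its symbols satisfy it. Equations (E1)–(E3) are always valid. Equation (E4) is valid exactly when
$$u(j')/u(j)=v(k')/v(k).\tag{3}$$

A *block* is a set of $p+1$ coordinates in $[T]$. In a given word, a block *carries* $o_1+o_2=o_3$ if its symbols are, in some order, $o_1$, $o_2$ and $p-1$ copies of $o_3$. A word in $\Sigma^T$ is *cancelling* for $(u,v)$ if it consists of at most $e$ disjoint blocks carrying valid equations, with $0$ in all other coordinates.

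*Step 4 (conflicts).* Choose a prime $Q\in[M^{80g},2M^{80g}]$, and let $\Pi=\mathbb Z_Q^2$. Assign distinct directions of this affine plane to the elements of $\mathcal O\cup\{\infty\}$. Write $\alpha\sim_o\beta$ if $\alpha-\beta$ is zero or has the direction assigned to $o$. This is the setting of Section II.

Let $\mathcal V$ be the set of pairs $(u,\alpha)$, where $u$ is a label and $\alpha\in\Pi^T$. Write $(u,\alpha)\to(v,\beta)$ if $o(\alpha,\beta)$ is defined and is cancelling for $(u,v)$.

*Step 5 (the graph).* Let $w=M^{40ge}$, and let $h$ be the least integer with $w^h\ge K$. Then $h=O(1)$ and $w^h\le K^2$. For $\omega,\omega'\in\mathcal V^h$, write $\omega\to\omega'$ if $\omega_i\to\omega'_i$ for some $i$.

Choose $\omega^1,\dots,\omega^K\in\mathcal V^h$ independently and uniformly. The undirected graph $G$ has vertex set $[K]$. Distinct vertices $k,l$ are adjacent unless $\omega^k\to\omega^l$ or $\omega^l\to\omega^k$.

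*Note 1.* The left side of (3) takes at most $\max_i|\Gamma_i|\le(2\nu)^{2\kappa/g+1}$ values. Hence, for any list of at most $e$ equations, the label pairs for which all of them are valid form a union of $O(\nu^{2\kappa e/g+e})$ rectangles. There are $Q^{4T}$ pairs of positions, and $O(1)$ ways to read a word as blocks carrying equations. Since $320gT+2\kappa e/g+e<0.8\,\varepsilon\kappa$, the relation $\to$ on $\mathcal V^h$ is a union of $B\le K^\varepsilon$ rectangles.

### B. A short code over the large field

**Lemma 3.** Every graph given by Construction I has $\mathrm{minrank}_{p^d}(G)\le K^\varepsilon$. Moreover, $\omega\to\omega$ never holds.

*Proof.* Define a $\mathcal V\times\mathcal V$ matrix $H$ over $\mathbb L$. Its entry at $((u,\alpha),(v,\beta))$ is
$$\sum_{i=1}^T\Big(\sum_{o\in\mathcal O}\mathbf 1[\alpha_i\sim_o\beta_i]\,\mathrm{val}(o)+\mathbf 1[\alpha_i\sim_\infty\beta_i]\Big(\mathrm{val}(*)-\sum_{o\in\mathcal O}\mathrm{val}(o)\Big)\Big).$$
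Each $\mathrm{val}(o)$ has rank at most one as a matrix in $(u,v)$, and each indicator has rank $Q$. Thus $\operatorname{rank}H\le T(2D+1)Q\le M^{121g}$.

When $o(\alpha,\beta)$ is defined, the entry is the sum of the values of its symbols. In characteristic $p$, a block carrying a valid equation contributes zero. So $H$ vanishes on the relation $\to$. Its diagonal entries equal $T\ne0$, which proves the second assertion.

The matrix with entries $T^{-2h}H^{\otimes h}(\omega^k,\omega^l)\,H^{\otimes h}(\omega^l,\omega^k)$ therefore fits $G$. Its rank is at most
$$M^{242gh}=(w^h)^{242/(40e)}\le K^{13/e}\le K^\varepsilon.\qquad∎$$

## IV. Lower Bound on the Minrank over Small Fields

We keep the notation of Construction I. The following lemma is where the size of the field enters. It is proved in the Appendix.

**Lemma 4.** Let $V$ be an $\mathbb F_p$-space of dimension $n\ge1$. For $a\in[m]$ and $\zeta\in\Theta_a\setminus\{1\}$, let $W_{a,\zeta}$ be an $\mathbb L$-subspace of $V\otimes\mathbb L$. Suppose that:

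1. $\sigma(W_{a,\zeta})=W_{a,\sigma(\zeta)}$ for every $\sigma\in\mathrm{Gal}(\mathbb L/\mathbb F_p)$.
2. For each $a$, the sum $\sum_\zeta W_{a,\zeta}$ is direct.
3. For $a\ne b$, $\sum_{\zeta,\zeta'}\dim(W_{a,\zeta}\cap W_{b,\zeta'})\ge(1-M^{-14})n$.

Then $n\ge d/3^m$.

Call a set of labels *negligible* if it contains at most a $K^{O(1)}\exp(-M/2)$ fraction of all labels. A union of $K^{O(1)}$ negligible sets is negligible. For large $K$, this fraction is smaller than any fixed power of $1/K$.

**Lemma 5.** Let $A$ be a matrix over $\mathbb F_p$ with rows $(\xi,j)$ and columns $(\psi,k)$. Here $j,k$ range over $J$, each $\xi$ has a label $u$, and each $\psi$ has a label $v$. Suppose that $\operatorname{rank}A<d/3^m$ and that:

- (a) The entries at $((\xi,j),(\psi,k))$ and $((\xi,j'),(\psi,k'))$ agree whenever $j\sim j'$, $k\sim k'$ and (3) holds.
- (b) For each $\xi$ and each line $L$, the rows $(\xi,j)$ with $j\in L$ sum to zero.

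Then $A$ becomes zero after deleting the rows and columns whose labels lie in some negligible set.

*Proof.* Let $n=\operatorname{rank}A\ge1$ and $\delta=M^{-16}$, so that $(1-\delta)^{s-1}\le\exp(-M/2)$. Deleting labels preserves (a) and (b). It therefore suffices to lower the rank by deleting at most an $n|J|(1-\delta)^{s-1}$ fraction of all labels.

Write the entries as $\langle x_{\xi,j},y_{\psi,k}\rangle$, with $x_{\xi,j}\in V=\mathbb F_p^n$ and $y_{\psi,k}\in V^*$. The $y_{\psi,k}$ span $V^*$, so (b) gives $\sum_{j\in L}x_{\xi,j}=0$.

For $\gamma\in\Gamma$, let $R_\gamma\subseteq V\oplus V$ be spanned by all pairs $(x_{\xi,j},x_{\xi,j'})$ with $j\sim j'$ and $u(j')/u(j)=\gamma$. Let $C$ be the span of the $x_{\xi,j}$ for which $j$ is a centre. For $\gamma=(\gamma_1,\dots,\gamma_g)\in\Gamma$, put
$$U_\gamma=\{x_0:\ \exists\,x_1,\dots,x_g\text{ with }(x_{i-1},x_i)\in R_{\gamma_i}\text{ for all }i\text{, and }x_g\in C\}.$$
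Define $R'_\gamma$, $C'$ and $U'_\gamma$ in the same way from the $y_{\psi,k}$. By (a) and bilinearity,
$$\langle x,y\rangle=\langle x',y'\rangle\quad\text{for }(x,x')\in R_\gamma,\ (y,y')\in R'_\gamma.\tag{4}$$

*Case 1: $\operatorname{avg}_\gamma\dim U_\gamma<(1-\delta)n$.* Let $Z\ne V$ be given by Lemma 2. Fix a site $j=(\mathbf t,\lambda)$, and write $\lambda=(\lambda_1,\dots,\lambda_g)\in\Gamma$. For each $r\in[s-1]$, walk from $j$ to a centre in $g$ steps. Step $i$ replaces $t_i$ by $t_i+r$ and $\lambda_i$ by $1$. It multiplies the value of $u$ by
$$\gamma^{(r)}_i=\lambda_i^{-1}u_{i,t_i+r}/u_{i,t_i}\in\Gamma_i.$$
Hence $x_{\xi,j}\in\bigcap_rU_{\gamma^{(r)}}$ for every $\xi$ with label $u$.

For a uniformly random label, $\gamma^{(1)},\dots,\gamma^{(s-1)}$ are independent and uniform in $\Gamma$. Delete the labels for which the intersection is not contained in $Z$ for some $j$. By Lemma 2, their fraction is at most $n|J|(1-\delta)^{s-1}$. All remaining $x_{\xi,j}$ lie in $Z$, so the rank drops. The same argument applies if $\operatorname{avg}_\gamma\dim U'_\gamma<(1-\delta)n$.

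*Case 2: both averages are at least $(1-\delta)n$.* We show that this is impossible. For some $\gamma$,
$$\operatorname{rk}(U_\gamma,U'_\gamma)\ge\dim U_\gamma+\dim U'_\gamma-n\ge(1-2\delta)n.$$
By (4), following the chains from $U_\gamma$ to $C$ and from $U'_\gamma$ to $C'$ preserves all pairings. So $C$ and $C'$ both have dimension at least $(1-2\delta)n$. Choose a complement $V_0$ of $(C')^\perp$ in $V$. It has codimension at most $2\delta n$.

Extend all these spaces to $\mathbb L$. For $\zeta\in\Theta_a$, put
$$E_{a,\zeta}=\{x:(x,\zeta x)\in R_{\theta_a}\},\qquad W_{a,\zeta}=E_{a,\zeta}\cap V_0,$$
and define $E'_{a,\zeta}$ from $R'_{\theta_a}$. We check the conditions of Lemma 4. Condition 1 holds because $R_{\theta_a}$ and $V_0$ are defined over $\mathbb F_p$.

Fix $\xi$, a centre $(\mathbf t,1)$, and $a\ne b$. Let $x_{ik}$ be the vector of $\xi$ at the site $(\mathbf t,\theta_a^i\theta_b^k)$. Then
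$$\hat x_{\zeta\zeta'}=\frac1{\ell_a\ell_b}\sum_{i,k}\zeta^{-i}\zeta'^{-k}x_{ik}\ \in\ E_{a,\zeta}\cap E_{b,\zeta'}.$$
These vectors sum to $x_{00}$. They vanish when $\zeta=1$ or $\zeta'=1$, because sums over lines vanish. Hence $C\subseteq\sum_{\zeta,\zeta'\ne1}E_{a,\zeta}\cap E_{b,\zeta'}$. Intersecting each summand with $V_0$ loses at most $2\delta n$ dimensions. Since $2\delta(1+\ell_a\ell_b)\le M^{-14}$, condition 3 follows.

The same expansion gives $C'\subseteq\sum_{\zeta\in\Theta_a}E'_{a,\zeta}$. By (4), $E_{a,\zeta}\perp E'_{a,\zeta'}$ unless $\zeta\zeta'=1$. Suppose that $\sum_\zeta x_\zeta=0$ with $x_\zeta\in W_{a,\zeta}$. Pairing with each $E'_{a,\zeta'}$ shows that every $x_\zeta$ is orthogonal to all of these spaces. Thus $x_\zeta\in V_0\cap(C')^\perp=0$, and condition 2 holds.

Lemma 4 now gives $n\ge d/3^m$, a contradiction. ∎

**Definition 2.** An *assignment* on $\mathcal V^k$ in a space $V$ is a family of subspaces $X_\omega\subseteq V$ and $Y_\omega\subseteq V^*$, $\omega\in\mathcal V^k$, such that $X_\omega\perp Y_{\omega'}$ whenever $\omega_i\to\omega'_i$ for some $i$.

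**Lemma 6.** Let $V$ have dimension $n\le n_0$ over any finite prime field $\mathbb F$. Every assignment on $\mathcal V^k$ satisfies
$$\operatorname{avg}_\omega\operatorname{rk}(X_\omega,Y_\omega)\le n/w^k.$$

*Proof.* First let $k=1$, and fix $\beta\in\Pi^T$. Below, $\xi$ denotes a section at $\beta$ of the family $(X_{u,\alpha})_\alpha$, and is given the label $u$. Likewise $y$ denotes an element of $Y_{v,\beta}$, and is given the label $v$. By Step 4,
$$\langle\xi(\mathbf o),y\rangle=0\quad\text{if }\mathbf o\text{ is cancelling for }(u,v).\tag{5}$$
We claim that, after a negligible set of labels is discarded, $\langle\xi(\mathbf o),y\rangle=0$ for *every* word $\mathbf o$.

For distinct coordinates $i_1,\dots,i_t$, define the difference of order $t$
$$\xi[i_1{:}o_1,\dots,i_t{:}o_t]=\sum_{S\subseteq[t]}(-1)^{t-|S|}\xi(\mathbf o_S),$$
where $\mathbf o_S$ has $o_l$ in coordinate $i_l$ for $l\in S$, and $0$ elsewhere. A difference vanishes if some $o_l=0$ or if $t>e$. By Möbius inversion, $\xi(\mathbf o)$ is the sum of the differences given by all restrictions of $\mathbf o$. So it suffices to make the differences of order $t$ orthogonal to every $y$, for $t=e,e-1,\dots,0$ in turn.

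Assume that this has been done for all orders above $t$. Fix disjoint blocks $I_1,\dots,I_t$. Since $T\ge(p+1)e$, any $t$ distinct coordinates can be placed one in each block of such a system. Let $\rho_l\in\Sigma^{I_l}$ carry equations that are valid for $(u,v)$. Apply (5) to the $2^t$ words that retain a subset of the $\rho_l$ and are $0$ elsewhere, and take the alternating sum. Only the differences meeting every block survive, and those of order above $t$ contribute zero. Therefore
$$\sum_{i_1\in I_1}\cdots\sum_{i_t\in I_t}\big\langle\xi[i_1{:}\rho_1(i_1),\dots,i_t{:}\rho_t(i_t)],\,y\big\rangle=0.\tag{6}$$

We remove the summations one at a time. Suppose that, for the remaining labels, (6) holds with the first $c-1$ summations dropped and with arbitrary entries $i_l{:}o_l$ ($i_l\in I_l$, $o_l\in\Sigma$) in those places. Fix these entries. Fix also $\rho_{c+1},\dots,\rho_t$, and one of the rectangles of Note 1 on which their equations are valid. There are $K^{O(1)}$ such choices.

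For remaining labels $(u,v)$ in this rectangle, let $f(i,o)$ be the expression obtained by also dropping the $c$th summation and putting $i{:}o$ in place $c$. It has the form $\langle x,y\rangle$, where $x\in V$ depends only on $(\xi,i,o)$. We have $f(i,0)=0$, and
$$\sum_{i\in I_c}f(i,\rho(i))=0\quad\text{whenever }\rho\text{ carries an equation valid for }(u,v).\tag{7}$$
For (E1), this says that $\sum_{i\in I_c\setminus\{i'\}}f(i,o)=0$ for every $i'\in I_c$. Hence $f(i,o)=f(o)$ does not depend on $i$, and $pf(o)=0$. If $\mathbb F\ne\mathbb F_p$, then $f=0$.

If $\mathbb F=\mathbb F_p$, then (7) says that $f(o_1)+f(o_2)=f(o_3)$ for every valid equation. Form the matrix with entry $f((j,j'))$ in row $(\xi,j)$ and column $(y,j')$. The columns with a fixed $j'$ have rank at most $n$, so the total rank is below $d/3^m$ by (2). Equations (E4) and (E2) give conditions (a) and (b) of Lemma 5. So this matrix vanishes once a negligible set of labels is discarded. Then (E2) and (E3) give $f(o)=0$ for all $o$.

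Doing this for all $K^{O(1)}$ choices removes the $c$th summation. There are $O(1)$ choices of $t$, $c$ and the blocks, so the claim follows.

For every label $u$ that was not discarded, we now have $X'_{u,\beta}\perp Y_{u,\beta}$. Hence $\operatorname{rk}(X_{u,\beta},Y_{u,\beta})\le\dim(X_{u,\beta}/X'_{u,\beta})$. Average over $u$ and $\beta$, and use Lemma 1 with $D/Q\le M^{-40g}$. This gives
$$\operatorname{avg}_\omega\operatorname{rk}(X_\omega,Y_\omega)\le\big(2^TM^{-40g(e+1)}+K^{O(1)}\exp(-M/2)\big)n\le n/w.$$

Now let $k>1$. For $z\in\mathcal V$, let $X_z$ and $Y_z$ be the sums of the $X_\omega$ and of the $Y_\omega$ with $\omega_1=z$. These form an assignment on $\mathcal V$. Hence the spaces $V_z=X_z/(X_z\cap Y_z^\perp)$ have average dimension at most $n/w$. For each $z$, the subspaces with $\omega_1=z$ induce an assignment on $\mathcal V^{k-1}$ in $V_z$, with the same pairing ranks. Induction on $k$ finishes the proof. ∎

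**Theorem 1.** Let $p$ be a prime and let $0<\varepsilon<1/4$. For every sufficiently large $K$, there are an undirected graph $G$ on $K$ vertices and an integer $d\le K^{1/2}$ such that
$$\mathrm{minrank}_{p^d}(G)\le K^{\varepsilon}$$
and, for every prime power $q$,
$$\mathrm{minrank}_q(G)>\frac{K^{1/2-\varepsilon}}{\log_2q}.$$

*Proof.* Take $G$ from Construction I. Lemma 3 gives the first bound. By (1), applied in the characteristic of $\mathbb F_q$, it suffices to prove the second bound for prime $q$.

By Note 1, the relation $\to$ on $\mathcal V^h$ is a union of rectangles $\mathcal A_i\times\mathcal B_i$, $i\in[B]$, with $B\le K^\varepsilon$. A *configuration* consists of a prime $q$, an integer $n\ge1$ with $n\log_2q\le n_0$, and subspaces $U_1,\dots,U_B\subseteq\mathbb F_q^n$. The number of configurations is at most
$$n_0\,2^{n_0}\,2^{Bn_0^2}=2^{o(K)}.$$
Each configuration defines an assignment by
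$$X_\omega=\bigcap_{i:\,\omega\in\mathcal A_i}U_i,\qquad Y_\omega=\Big(\sum_{i:\,\omega\in\mathcal B_i}U_i\Big)^{\perp}.$$
Say that it *serves* $\omega$ if $\operatorname{rk}(X_\omega,Y_\omega)\ge1$. By Lemma 6, it serves at most an $n/w^h\le1/2$ fraction of $\mathcal V^h$. It therefore serves all of $\omega^1,\dots,\omega^K$ with probability at most $2^{-K}$. By the union bound, we may fix a sample that no configuration serves completely.

Suppose that a matrix of rank $n$ over $\mathbb F_q$ fits $G$, with $n\log_2q\le n_0$. Write its entries as $\langle x_k,y_l\rangle$ with $x_k\in\mathbb F_q^n$. Let $U_i$ be the span of the $x_k$ with $\omega^k\in\mathcal A_i$. If $\omega^k\to\omega^l$, then $k\ne l$ by Lemma 3, and $\langle x_k,y_l\rangle=0$. Hence $x_k\in X_{\omega^k}$ and $y_k\in Y_{\omega^k}$ for every $k$. Since $\langle x_k,y_k\rangle=1$, this configuration serves the whole sample, a contradiction. ∎

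*Note 2.* For $p=2$, Theorem 1 gives
$$\frac{\mathrm{minrank}_2(G)}{\mathrm{minrank}_{2^d}(G)}>K^{1/2-2\varepsilon}\ge d^{1-4\varepsilon}.$$
For other $p$, the same holds up to the constant factor $\log_2p$. So the exponent of $d$ in (1) is optimal.

*Note 3.* A scalar linear code of length $l$ for $G$ needs a field with more than $2^{K^{1/2-\varepsilon}/l}$ elements. Over fields of size polynomial in $K$, which suffice for partial clique and partition multicast codes, the length is $\Omega(K^{1/2-\varepsilon}/\log K)$.

## V. Conclusion and Discussions

We showed that the size of the field, and not only its characteristic, can change the optimal length of a scalar linear index code from $K^{o(1)}$ to at least $K^{1/2-o(1)}$. No field-size independent construction of such codes can avoid this loss, whatever its running time.

The largest possible ratio now lies between $K^{1/2-o(1)}$ and the trivial bound $K$, and we have not determined it. The exponent $1/2$ comes from counting configurations in the proof of Theorem 1. That step is also the only random part of the construction, and explicit graphs would be of interest. Our lower bound does not cover nonlinear codes over small alphabets.

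## Appendix: Proof of Lemma 4

We refine a flag until each $W_{a,\zeta}$ is close to a union of its factors. Galois symmetry will then show that the typical factor shrinks by the degree of each successive field extension.

Write $\tau$ for a pair $(a,\zeta)$. There are at most $M$ such pairs. Put $\eta=M^{-6}$ and $\Delta=2M\eta n$. Since $M\ge2m$, we have $m^2M^{-14}\le\eta^2/2$. Conditions 2 and 3 imply
$$\sum_\zeta\dim W_{a,\zeta}\ge(1-M^{-14})n\quad\text{for every }a.\tag{8}$$

### A. Slopes

For $X\subseteq V\otimes\mathbb L$, put $\deg X=\sum_\tau\dim(W_\tau\cap X)$. This function is supermodular:
$$\deg(X+X')+\deg(X\cap X')\ge\deg X+\deg X'.$$
By condition 2, $0\le\deg X\le m\dim X$.

For a subquotient $S=X/X'$, let $W_\tau(S)$ be the image of $W_\tau\cap X$ in $S$. Put
$$\deg S=\deg X-\deg X'=\sum_\tau\dim W_\tau(S).$$
A subspace $Y\subseteq S$ then has degree $\sum_\tau\dim(W_\tau(S)\cap Y)$. The *slope* of $S\ne0$ is $\mu(S)=\deg S/\dim S$. Call $S$ *semistable* if no subspace of $S$ has larger slope.

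By supermodularity, $S$ has a unique largest subspace of maximal slope. Taking it and repeating in the quotient gives the Harder–Narasimhan (HN) filtration of $S$. Its factors are semistable, and their slopes decrease. These slopes lie between the least slope of a quotient of $S$ and the greatest slope of a subspace of $S$.

Consider any flag in $V\otimes\mathbb L$ with semistable factors $S$. Define
$$\mathrm{Var}=\sum_S(\mu(S)-m)^2\dim S,$$
$$\mathrm{def}_\tau(S)=\mu(S)\dim W_\tau(S)-\deg W_\tau(S),$$
$$\mathrm{exc}(\tau,\tau')=\sum_S\dim\big(W_\tau(S)\cap W_{\tau'}(S)\big)-\dim(W_\tau\cap W_{\tau'}).$$
Semistability gives $\mathrm{def}_\tau(S)\ge0$. Also $\mathrm{exc}(\tau,\tau')\ge0$, because the subspace that $W_\tau\cap W_{\tau'}$ induces in $S$ lies in $W_\tau(S)\cap W_{\tau'}(S)$. Summing the definitions gives
$$\sum_{S,\tau}\mathrm{def}_\tau(S)+\sum_{\tau,\tau'}\mathrm{exc}(\tau,\tau')=\sum_S\mu(S)^2\dim S-\sum_{\tau,\tau'}\dim(W_\tau\cap W_{\tau'}).$$
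The first sum on the right is at most $\mathrm{Var}+m^2n$, because the total degree is at most $mn$. The second is at least $m^2(1-M^{-14})n$, by condition 3 and (8). Hence
$$\sum_{S,\tau}\mathrm{def}_\tau(S)+\sum_{\tau,\tau'}\mathrm{exc}(\tau,\tau')\le\mathrm{Var}+\eta^2n/2.\tag{9}$$

### B. Refining the flag

Start with the HN filtration of $V\otimes\mathbb L$. Its slopes lie in $[0,m]$, so (8) gives
$$\mathrm{Var}\le m\sum_S(m-\mu(S))\dim S\le\eta^2n/2.$$

Process the pairs $\tau=(a,\zeta)$ one at a time, in increasing order of $a$. To process $\tau$, do the following in every current factor $S$. Let $E=W_\tau(S)$ and $\mathrm{dist}(X,E)=\dim X+\dim E-2\dim(X\cap E)$. The function
$$\Phi(X)=\deg X-\mu(S)\dim X-\eta\,\mathrm{dist}(X,E),\qquad X\subseteq S,$$
is supermodular, so it has a unique largest maximizer $\tilde E$. Refine the flag by $\tilde E$, and then by the HN filtrations of $\tilde E$ and $S/\tilde E$.

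Comparing $\tilde E$ with its subspaces under $\Phi$ shows that every quotient of $\tilde E$ has slope at least $\mu(S)-\eta$. Comparing it with the spaces containing it shows that every subspace of $S/\tilde E$ has slope at most $\mu(S)+\eta$. By semistability of $S$, subspaces of $\tilde E$ have slope at most $\mu(S)$, and quotients of $S/\tilde E$ have slope at least $\mu(S)$.

Thus all new slopes are within $\eta$ of $\mu(S)$. Their mean, weighted by dimension, is $\mu(S)$. So processing $\tau$ raises $\mathrm{Var}$ by at most $\eta^2n$. At every stage, the right side of (9) is therefore at most $(M+1)\eta^2n\le\eta\Delta$.

Finally, $-\eta\,\mathrm{dist}(\tilde E,E)\ge\Phi(\tilde E)\ge\Phi(E)=-\mathrm{def}_\tau(S)$. By (9),
$$\sum_S\mathrm{dist}(\tilde E,E)\le\Delta\quad\text{for every }\tau.\tag{10}$$

### C. Counting

Refine the final flag to a complete flag $0=V_0\subset\dots\subset V_n$. Identify $V_j/V_i$ with the interval $\{i+1,\dots,j\}$. Let $P_\tau$ be the set of $i$ with $W_\tau\cap V_i\ne W_\tau\cap V_{i-1}$. Then $|P_\tau\cap S|=\dim W_\tau(S)$ for every interval $S$. Let $A_\tau$ be the union of the intervals $\tilde E$ chosen while processing $\tau$. By (10),
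$$|A_\tau\triangle P_\tau|\le\Delta.\tag{11}$$

Let $\tau\ne\tau'$ have the same index $a$. Then $W_\tau\cap W_{\tau'}=0$. By (9), the dimensions of $W_\tau(S)\cap W_{\tau'}(S)$ sum to at most $\Delta$ over the factors $S$ of the final flag. The set $A_\tau\cap A_{\tau'}$ is a union of such factors. For each of them, this dimension is at least $|S|-|S\setminus P_\tau|-|S\setminus P_{\tau'}|$. With (11), we obtain
$$|A_\tau\cap A_{\tau'}|\le3\Delta.\tag{12}$$

Let $\mathbb L_a=\mathbb F_p(\Theta_1,\dots,\Theta_a)$ and $d_a=[\mathbb L_a:\mathbb L_{a-1}]$. Then $d_a\le M$ and $\prod_ad_a=d$. Let $\mathcal F_a$ be the flag just before the pairs with index $a$ are processed, and let $\mathcal F_{m+1}$ be the final flag.

The group $\mathrm{Gal}(\mathbb L/\mathbb L_{a-1})$ preserves degrees and fixes every $W_\tau$ processed so far. Each refinement was determined uniquely by these data, so the group preserves $\mathcal F_a$. Its orbits on $\Theta_a\setminus\{1\}$ all have size $d_a$. By condition 1, for each factor $S$ of $\mathcal F_a$, the number $|P_{a,\zeta}\cap S|$ is constant on each orbit.

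For such a factor, put
$$\mathrm{err}(S)=\sum_\zeta|(A_{a,\zeta}\triangle P_{a,\zeta})\cap S|+\sum_{\zeta\ne\zeta'}|A_{a,\zeta}\cap A_{a,\zeta'}\cap S|.$$
By (11) and (12), $\sum_S\mathrm{err}(S)\le4M^2\Delta=8M^{-3}n$. Call $S$ *good* if $\mathrm{err}(S)\le|S|/M$. The other factors contain at most $8M^{-2}n$ elements in total. By (8), at most $(M^{-14}+8M^{-3})n\le M^{-2}n$ elements lie outside $\bigcup_\zeta A_{a,\zeta}$.

A good factor satisfies $\sum_\zeta|P_{a,\zeta}\cap S|\le|S|+\mathrm{err}(S)\le2|S|$. Constancy on orbits gives $|P_{a,\zeta}\cap S|\le2|S|/d_a$. Hence
$$|A_{a,\zeta}\cap S|\le3|S|/d_a.\tag{13}$$

Since $9mM^{-2}<1$, there is an $i\in[n]$ that, for every $a$, lies in a good factor $S_a$ of $\mathcal F_a$ and in some $A_{a,\zeta}$. The factor $S_{a+1}$ of $\mathcal F_{a+1}$ containing $i$ is contained in $A_{a,\zeta}\cap S_a$. By (13),
$$1\le|S_{m+1}|\le n\prod_{a=1}^m\frac3{d_a}=\frac{3^mn}{d}.\qquad∎$$
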